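# Optimal polynomial inner iterations in modulus-based two-stage multisplitting methods for symmetric positive definite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast a modulus-based synchronous two-stage multisplitting method can converge with $\nu$ inner sweeps. We answer this for symmetric positive definite matrices whose diagonally scaled spectrum lies in a known interval $[a,b]$. The inner iteration is a fixed polynomial one, the parameter matrix is a multiple of the diagonal, and the multisplitting overlaps by $\nu-1$ layers. For every $\nu$ we find the smallest worst-case convergence factor, together with Jacobi relaxation parameters that attain it. With $\kappa=b/a$, this factor equals the best factor for exact inner solves if and only if $\nu\ge1+\arctan(\kappa^{-1/4})/\arcsin(\kappa^{-1/2})$. Within this class, the least number of sweeps per unit decrease of the logarithm of the error is asymptotic to $\kappa^{3/4}/2$. In contrast, the $H$-compatible methods of Bai and Zhang, whose parameter matrix dominates the diagonal, need at least order $\kappa$ outer steps in the worst case on symmetric $M$-matrices, however many inner sweeps they use.

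**Keywords** Linear complementarity problem · Modulus method · Matrix multisplitting · Two-stage iteration · Extremal polynomial · Convergence factor

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The linear complementarity problem LCP$(q,A)$ asks for vectors $z,r\in\mathbb R^n$ with
$$r=Az+q\ge0,\qquad z\ge0,\qquad z^Tr=0 .$$
Throughout, $D=\operatorname{diag}(A)$ has positive diagonal entries. For background see [6].

The modulus-based splitting methods of Bai [2] replace this problem by a sequence of linear systems. Bai and Zhang distributed these systems over several processors [3], and in [4] they solved them approximately by inner iterations. To state the latter method, let $A=M_k-N_k$ and $M_k=F_k-G_k$ $(k=1,\dots,\ell)$ be splittings, and let $E_k$ be nonnegative diagonal matrices with sum $I$.

**Method 1.1** (The MSTM iteration method [4]) Choose a positive diagonal matrix $\Omega$, a constant $\gamma>0$ and positive integers $\nu_k$. Given $x^{(m)}$, processor $k$ sets $x^{(m,k,0)}=x^{(m)}$ and
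$$f^{(m,k)}=N_kx^{(m)}+(\Omega-A)|x^{(m)}|-\gamma q,$$
and solves
$$(\Omega+F_k)x^{(m,k,j)}=G_kx^{(m,k,j-1)}+f^{(m,k)},\qquad j=1,\dots,\nu_k .$$
The new iterates are $x^{(m+1)}=\sum_kE_kx^{(m,k,\nu_k)}$ and $z^{(m+1)}=(|x^{(m+1)}|+x^{(m+1)})/\gamma$.

Bai and Zhang proved convergence for all $\nu_k$ when $A$ is an $H_+$-matrix, the splittings are $H$-compatible and $\Omega\ge D$. They also treated an accelerated overrelaxation variant, MSTMAOR, with parameters $(\alpha,\beta)$. Cvetković, Kostić and Šanca [7] enlarged its convergence domain. Later improvements by Guo, Zheng, Lu and Zhang are reported in the survey [10].

In the experiments of [4], two inner sweeps were found best by trial. This raises a question that sufficient conditions for convergence do not address. The modulus $|x^{(m)}|$ is frozen during the inner iteration. How much, then, can $\nu$ inner sweeps achieve when all parameters are chosen optimally, and how many sweeps are worth doing?

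The answer is known for exact inner solves. Let $A$ be symmetric, let the spectrum of $D^{-1}A$ lie in $[a,b]$ with $a>0$, and put $\kappa=b/a$. With $M_k=A$ and $\Omega=\omega D$ one obtains the diagonally scaled form of the modified modulus method of Dong and Jiang [8]. Its best factor, reached at $\omega=\sqrt{ab}$, is
$$\sigma_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
That method is a Peaceman–Rachford iteration, for which this bound is tight [9]. Inexact modulus methods with inner stopping tolerances are studied in [8, 14]. For the related Douglas–Rachford iteration, Bredies and Sun [5] proved convergence with any number of suitable inner steps. We know of no earlier determination of the best factor for a prescribed number of inner steps.

In this paper we take $A$ as above, $\Omega=\omega D$, and a multisplitting with $\nu-1$ layers of overlap. The inner iteration is any $\nu$-step polynomial iteration that is the same at every outer step. We show that only two of the $2^n$ active sets determine the global convergence factor. This reduces the question to an extremal problem for polynomials, which we solve. The optimal factor reaches $\sigma_*$ exactly, and first does so at
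$$\nu_*=1+\left\lceil\frac{\arctan\kappa^{-1/4}}{\arcsin\kappa^{-1/2}}\right\rceil=\kappa^{1/4}+O(1). \tag{1}$$
The second stage therefore lowers the number of sweeps from order $\kappa$ to order $\kappa^{3/4}$, and within this class it can lower it no further.

Section 2 collects notation and lemmas. The methods are constructed in Section 3 and analyzed in Section 4. Section 5 evaluates the formulas in two examples, and Section 6 discusses the scope of the results.

## 2 Notations and lemmas

Inequalities and absolute values are understood entrywise, and $\preceq$ is the positive semidefinite order. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, $\|x\|_D=\|D^{1/2}x\|$ and $x_\pm=(x\pm|x|)/2$. A splitting $A=M-N$ is $H$-compatible if $\langle A\rangle=\langle M\rangle-|N|$, where $\langle\cdot\rangle$ is the comparison matrix. All $M$-matrices are nonsingular.

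For $0<a<1<b$, let $\mathcal S(a,b)$ be the set of symmetric matrices, of any order and with positive diagonal, for which the spectrum of $D^{-1}A$ lies in $[a,b]$. The eigenvalues of $D^{-1}A$ have mean one, so the condition $a<1<b$ is no restriction. Put
$$g(x)=Ax_++\Omega x_-+\tfrac{\gamma}{2}q .$$

**Lemma 2.1** [2, 6] *The formulas $z=2x_+/\gamma$ and $r=-2\Omega x_-/\gamma$ give a bijection between the zeros of $g$ and the solutions of LCP$(q,A)$. If $A$ is positive definite or an $M$-matrix, then $g$ has exactly one zero $x_*$ for every $q$.*

Every system matrix below is of one of these two types. The initial inner residual in Method 1.1 is
$$f^{(m,k)}-(\Omega+M_k)x^{(m)}=-2g(x^{(m)}). \tag{2}$$
Hence the method has the form
$$x^{(m+1)}=x^{(m)}-Wg(x^{(m)}), \tag{3}$$
where
$$W=2\sum_kE_kR_k,\qquad R_k=\sum_{i=0}^{\nu_k-1}H_k^i(\Omega+F_k)^{-1},\qquad H_k=(\Omega+F_k)^{-1}G_k. \tag{4}$$

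For an arbitrary matrix $W$, the *convergence factor* $\sigma(A,\Omega,W)$ of (3) is the infimum of all $\theta>0$ for which there is a constant $C$ with
$$\|x^{(m)}-x_*\|\le C\theta^m\|x^{(0)}-x_*\|\qquad\text{for all } q,\ x^{(0)},\ m .$$
Replacing the left side by $\|z^{(m)}-z_*\|$ defines a factor $\sigma_z\le\sigma$.

**Lemma 2.2** *Let $S$ be a diagonal matrix with diagonal entries in $\{0,1\}$, and let $(\zeta,v)$ be an eigenpair of*
$$T_S=I-W\big(AS+\Omega(I-S)\big).$$
*Then $\sigma\ge|\zeta|$. If $Sv\ne0$, then also $\sigma_z\ge|\zeta|$.*

*Proof* Take $x_*$ with $i$th entry $2s_{ii}-1$, and choose $q$ so that $g(x_*)=0$. Near $x_*$ the map (3) is affine with matrix $T_S$. Thus, for fixed $m$ and all sufficiently small initial errors $e$,
$$x^{(m)}-x_*=T_S^me,\qquad z^{(m)}-z_*=\tfrac2\gamma ST_S^me .$$
A bound $C\theta^m\|e\|$ on either vector extends by linearity to all real $e$, and then to all complex $e$. Take $e=v$ and let $m\to\infty$. □

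The next lemma describes classical polynomials of Chebyshev–Markov, or Bernstein–Szegő, type; see [1].

**Lemma 2.3** *Let $\hat b>0$ and $0<s\le1$, and let $d\ge1$ be an integer. For $\lambda=\hat b\sin^2t$ with $0\le t\le\pi/2$, put*
$$\Theta_{d,s,\hat b}(\lambda)=(d-1)t+\arg(\cos t+\mathrm is\sin t).$$
*This function increases strictly and continuously from $0$ to $d\pi/2$. Moreover,*
$$\big(1-(1-s^2)\lambda/\hat b\big)\cos^2\Theta_{d,s,\hat b}(\lambda)$$
*is a polynomial of degree $d$ in $\lambda$ with value $1$ at $0$. Its only zeros are the points of $(0,\hat b]$ at which $\Theta_{d,s,\hat b}$ is an odd multiple of $\pi/2$.*

*Proof* The monotonicity is clear. Since $|\cos t+\mathrm is\sin t|^2=1-(1-s^2)\lambda/\hat b$, the expression equals
$$\Big[\operatorname{Re}\big(e^{\mathrm i(d-1)t}(\cos t+\mathrm is\sin t)\big)\Big]^2=\Big[\frac{1+s}2\cos dt+\frac{1-s}2\cos (d-2)t\Big]^2 .$$
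The last bracket is an even or odd polynomial of degree $d$ in $\cos t$. Its square therefore has degree $d$ in $\cos^2t=1-\lambda/\hat b$. The indicated zeros inside $(0,\hat b)$ are at least double, and $\hat b$ is a zero when $d$ is odd. This accounts for all $d$ zeros. □

## 3 The MSTM methods with polynomial inner iterations

We use relaxed Jacobi sweeps whose parameter changes from one inner step to the next.

**Method 3.1** (The MSTM method with variable Jacobi relaxation) In Method 1.1 take $\Omega=\omega D$ with $\omega>0$, and take $\nu_k=\nu$ for all $k$. Given $\alpha_1,\dots,\alpha_\nu>0$, use the inner sweeps
$$(\alpha_j\Omega+D)\,x^{(m,k,j)}=(D-\alpha_jM_k)\,x^{(m,k,j-1)}+\alpha_jf^{(m,k)},\qquad j=1,\dots,\nu .$$

If $\operatorname{diag}(M_k)=D$, sweep $j$ is the MSTMAOR sweep of [4] with $(\alpha,\beta)=(\alpha_j,0)$.

We say that the multisplitting has *overlap $\delta$* if row $i$ of $M_k$ equals row $i$ of $A$ whenever $i$ is at distance less than $\delta$, in the graph of $A$, from the support of $E_k$. An example is $M_k=D-Z_k(D-A)Z_k$, where $Z_k$ is the diagonal indicator matrix of the indices within distance $\delta$ of that support. The choice $M_k=A$ has every overlap.

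**Lemma 3.1** *If the multisplitting has overlap $\nu-1$, then Method 3.1 is the iteration (3) with*
$$\Omega=\omega D,\qquad W=w(D^{-1}A)D^{-1}. \tag{5}$$
*Here $w$ is the polynomial of degree $\nu-1$ determined by*
$$1-\frac{\omega+\lambda}{2}\,w(\lambda)=\prod_{j=1}^{\nu}\frac{1-\alpha_j\lambda}{1+\alpha_j\omega}. \tag{6}$$

*Proof* Sweep $j$ adds $\alpha_j(1+\alpha_j\omega)^{-1}D^{-1}$ times the current inner residual to the iterate. By (2) and induction on the number of sweeps,
$$x^{(m,k,\nu)}=x^{(m)}-w(D^{-1}M_k)D^{-1}g(x^{(m)}).$$
The nonzero columns of $E_k(D^{-1}A)^j$ have indices within distance $j$ of the support of $E_k$. Induction on $j$ then gives $E_k(D^{-1}M_k)^j=E_k(D^{-1}A)^j$ for $j\le\nu-1$. Summing over $k$ yields (5). □

We call (3), (5) a *polynomial method with $\nu$ inner steps* whenever $\omega>0$ and $w$ is any real polynomial of degree at most $\nu-1$. This class includes all semi-iterative accelerations, with prescribed coefficients, of the inner Jacobi iteration. One outer step can be carried out with $\nu$ products with $A$.

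We now choose the parameters. For $Q\ge\sqrt\kappa$ let
$$\Psi_\nu(Q)=(\nu-1)\arcsin\frac1{\sqrt\kappa}+\arctan\sqrt{\frac{1-\kappa/Q^2}{\kappa-1}}-\arctan\frac1{\sqrt Q}.$$
This function is continuous and strictly increasing, and $\Psi_\nu(\kappa)=(\nu-1)\arcsin\kappa^{-1/2}\ge0$. Define
$$Q_\nu=\min\{Q\ge\sqrt\kappa:\Psi_\nu(Q)\ge0\},\qquad\sigma_\nu=\frac{Q_\nu-1}{Q_\nu+1}. \tag{7}$$
Then $\kappa=Q_1\ge Q_2\ge\cdots$, and $Q_\nu=\sqrt\kappa$ if and only if $\nu\ge\nu_*$.

Put $\omega=aQ_\nu$ and $c=aQ_\nu^2\ge b$. Define a function $\Theta$ as follows.

(a) If $\nu<\nu_*$, then $c>b$. Let $\Theta=\Theta_{\nu,s,b}$ with $s=\sqrt{1-b/c}$.

(b) If $\nu\ge\nu_*$, then $c=b$. Let $\Theta=\Theta_{\nu-1,1,\hat b}$ with $\hat b=a/\sin^2\big(\frac{\arctan\kappa^{-1/4}}{\nu-1}\big)$. By (1), $\hat b\ge b$.

In both cases
$$\Theta(a)=\arctan Q_\nu^{-1/2}<\pi/2. \tag{8}$$
In case (a) this is the equation $\Psi_\nu(Q_\nu)=0$, and in case (b) it follows from the choice of $\hat b$. Finally, set
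$$Y(\lambda)=\Big(1-\frac\lambda c\Big)\cos^2\Theta(\lambda),\qquad w_\nu(\lambda)=(1+\sigma_\nu)\frac{1-Y(\lambda)}{\lambda}. \tag{9}$$
By Lemma 2.3 and (8), $Y$ is a polynomial of degree $\nu$ with $Y(0)=1$, and all its zeros are real and greater than $a$. In particular, $w_\nu$ is a polynomial of degree $\nu-1$.

**Lemma 3.2** *The polynomial $h(\lambda)=1-\frac12(\omega+\lambda)w_\nu(\lambda)$ has $\nu$ positive zeros $\lambda_1,\dots,\lambda_\nu$, counted with multiplicity. With $\alpha_j=1/\lambda_j$, identity (6) holds for $w=w_\nu$.*

*Proof* We have $2/(1+\sigma_\nu)=1+\omega/c$ and $1-Y=\sin^2\Theta+(\lambda/c)\cos^2\Theta$. Hence
$$h(\lambda)=\frac{1+\sigma_\nu}{2}\Big(1-\frac\lambda c\Big)\Big[\cos^2\Theta(\lambda)-\frac\omega\lambda\sin^2\Theta(\lambda)\Big].$$
By (8), the bracket vanishes at $a$. It also alternates in sign at the points where $\Theta=\pi/2,\pi,3\pi/2,\dots$, all of which exceed $a$.

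In case (a) there are $\nu$ such points, which gives $\nu-1$ further zeros. In case (b) there are $\nu-1$ such points, which gives $\nu-2$ further zeros. In that case the bracket is itself a polynomial, and the factor $1-\lambda/c$ supplies the last zero. Since $h(-\omega)=1$, we conclude that $h(\lambda)=\prod_j(\lambda_j-\lambda)/(\lambda_j+\omega)$. □

**Method 3.2** (The optimal MSTM method with $\nu$ inner sweeps) Apply Method 3.1 to a multisplitting with overlap $\nu-1$, taking $\omega=aQ_\nu$ and $\alpha_j=1/\lambda_j$.

These parameters depend only on $a$, $b$ and $\nu$.

## 4 Convergence theory

We first show that the active sets $S=I$ and $S=0$ determine the convergence factor of every method of the form (5). The same two extreme cases are used in [9] to prove tightness for exact solves. The upper bound is a quadratic-constraint argument in the spirit of [11].

**Theorem 4.1** *Let $A$ be symmetric positive definite. Let $\Omega$ and $W$ be given by (5), where $\omega>0$ and $w$ is any real function on the spectrum of $D^{-1}A$. Then*
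$$\sigma(A,\Omega,W)=\max_{\lambda\in\operatorname{sp}(D^{-1}A)}\max\big\{|1-\lambda w(\lambda)|,\ |1-\omega w(\lambda)|\big\}. \tag{10}$$
*If $\sigma$ denotes this number, then for all $q$, $x^{(0)}$ and $m\ge1$,*
$$\|x^{(m)}-x_*\|_D\le\sqrt{6m+3}\;\sigma^m\,\|x^{(0)}-x_*\|_D. \tag{11}$$

*Proof* Let $\sigma$ be the right side of (10). Lemma 2.2 with $S=I$ and $S=0$ shows that the convergence factor is at least $\sigma$. It remains to prove (11).

Choose an orthonormal eigenbasis of $D^{-1/2}AD^{-1/2}$, with eigenvalues $\mu_i$. Let $e_i$, $e_i'$ and $u_i$ be the coordinates in this basis of
$$D^{1/2}(x^{(m)}-x_*),\qquad D^{1/2}(x^{(m+1)}-x_*),\qquad D^{1/2}(|x^{(m)}|-|x_*|),$$
respectively. Since $D$ is diagonal, $\sum u_i^2\le\sum e_i^2$. From (3),
$$e_i'=h_ie_i+d_iu_i,\qquad h_i=1-\tfrac12(\omega+\mu_i)w(\mu_i),\qquad d_i=\tfrac12(\omega-\mu_i)w(\mu_i).$$
We have $h_i+d_i=1-\mu_iw(\mu_i)$ and $h_i-d_i=1-\omega w(\mu_i)$. Therefore $|h_i|+|d_i|\le\sigma$, which settles the case $\sigma=0$.

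Let $\theta>\sigma>0$. By the Cauchy–Schwarz inequality,
$$e_i'^2\le\big(|h_i||e_i|+(\theta-|h_i|)|u_i|\big)^2\le\theta\big(|h_i|e_i^2+(\theta-|h_i|)u_i^2\big).$$
Dividing by $\theta-|h_i|$ and summing gives
$$\sum_i\frac{e_i'^2}{\theta-|h_i|}\le\theta\sum_i\Big(\frac{|h_i|}{\theta-|h_i|}+1\Big)e_i^2=\theta^2\sum_i\frac{e_i^2}{\theta-|h_i|}.$$
The weights lie between $1/\theta$ and $1/(\theta-\sigma)$, so
$$\|x^{(m)}-x_*\|_D^2\le\frac{\theta^{2m+1}}{\theta-\sigma}\,\|x^{(0)}-x_*\|_D^2 .$$
For $\theta=\sigma(1+\frac1{2m})$ the coefficient equals $(2m+1)(1+\frac1{2m})^{2m}\sigma^{2m}$, which is at most $(6m+3)\sigma^{2m}$. □

For $0\le\sigma<1$, the expression maximized in (10) is at most $\sigma$ at a point $\lambda$ exactly when
$$1-\sigma\le\lambda w(\lambda)\le1+\sigma\qquad\text{and}\qquad1-\sigma\le\omega w(\lambda)\le1+\sigma. \tag{12}$$
The first condition alone is the usual Chebyshev problem for a linear system. The second comes from the constraints. The main theorem treats them together.

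**Theorem 4.2** *Let $0<a<1<b$, $\kappa=b/a$ and $\nu\ge1$, and let $\sigma_\nu$ be given by (7).*

(i) *For every $A\in\mathcal S(a,b)$, every $q$ and every $x^{(0)}$, Method 3.2 converges and satisfies (11) with $\sigma=\sigma_\nu$.*

(ii) *For every polynomial method $(\omega,w)$ with $\nu$ inner steps, the supremum of the convergence factor over $A\in\mathcal S(a,b)$ is at least $\sigma_\nu$. The same holds for $\sigma_z$.*

*In particular, the optimal worst-case factor exceeds $\sigma_*$ for $\nu<\nu_*$ and equals $\sigma_*$ for $\nu\ge\nu_*$.*

*Proof* We begin with (i). Write $Q=Q_\nu$ and $p=1-Y$. Since $1+\sigma_\nu=Q(1-\sigma_\nu)$ and $c=Q\omega$, conditions (12) for $w_\nu$ and $\sigma_\nu$ become
$$\frac1Q\le p(\lambda)\le1,\qquad\frac\lambda c\le p(\lambda)\le\frac\lambda\omega. \tag{13}$$
By (9), $\lambda/c\le p\le1$ on $[a,b]$. By (8),
$$Y(a)=\frac{1-Q^{-2}}{1+Q^{-1}}=1-\frac1Q,\qquad\text{so}\qquad p(a)=\frac1Q=\frac a\omega .$$

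Let $\eta>a$ be the least zero of $Y$. On $[0,\eta]$, the polynomial $Y$ is a product of nonnegative decreasing linear factors, so it is decreasing and convex. Thus $p$ is increasing and concave there. As $p(0)=0$, the ratio $p(\lambda)/\lambda$ is nonincreasing. For $a\le\lambda\le\eta$ it follows that $p\ge1/Q$ and $p\le\lambda/\omega$.

Taking $\lambda=\eta$ shows that $\eta\ge\omega$. For $\eta\le\lambda\le b$ we therefore have $p\ge\lambda/c\ge1/Q$ and $p\le1\le\lambda/\omega$. So (13) holds on all of $[a,b]$, and (i) follows from Lemmas 3.1 and 3.2 and Theorem 4.1.

For (ii) we first prove the following claim.

(∗) *No $\omega>0$ and polynomial $w$ of degree at most $\nu-1$ satisfy (12) on $[a,b]$ with $\sigma<\sigma_\nu$.*

Suppose that they do, and put $Q=(1+\sigma)/(1-\sigma)<Q_\nu$. Evaluating (12) at $a$ and at $b$ gives
$$b/Q\le\omega\le aQ, \tag{14}$$
so $Q\ge\sqrt\kappa$. After increasing $\sigma$ slightly, we may assume $\sqrt\kappa<Q<Q_\nu$. Then $\Psi_\nu(Q)<0$.

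For this $Q$, put $c=aQ^2>b$ and $s=\sqrt{1-b/c}$. Let $\Theta=\Theta_{\nu,s,b}$ and $Y=(1-\lambda/c)\cos^2\Theta$. The inequality $\Psi_\nu(Q)<0$ says that $\Theta(a)<\arctan Q^{-1/2}$, and hence $Y(a)>1-1/Q$. The points $\xi_j$ defined by $\Theta(\xi_j)=j\pi/2$ satisfy $a<\xi_1<\dots<\xi_\nu=b$. At these points,
$$Y(\xi_j)=0\quad(j\text{ odd}),\qquad Y(\xi_j)=1-\xi_j/c\quad(j\text{ even}).$$

Now let $\widetilde Y(\lambda)=1-\lambda w(\lambda)/(1+\sigma)$. By (12) and (14),
$$\widetilde Y(a)\le1-\frac1Q,\qquad0\le\widetilde Y(\lambda)\le1-\frac{\lambda}{Q\omega}\le1-\frac\lambda c\quad\text{on }[a,b].$$
Since $Y(0)=\widetilde Y(0)=1$, the function $\Delta=(Y-\widetilde Y)/\lambda$ is a polynomial of degree at most $\nu-1$. It satisfies
$$\Delta(a)>0,\qquad(-1)^j\Delta(\xi_j)\ge0\quad(j=1,\dots,\nu).$$
Consider the Lagrange formula for the divided difference of $\Delta$ on the $\nu+1$ nodes $a,\xi_1,\dots,\xi_\nu$. Every nonzero term has sign $(-1)^\nu$, and the first term is nonzero. But this divided difference vanishes, because $\deg\Delta<\nu$. This proves (∗).

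Next, for $\lambda\in[a,b]$ let
$$A_\lambda=I+\frac{\lambda-1}{n-1}(\mathbf 1\mathbf 1^T-I),$$
where $\mathbf 1$ is the vector of ones. This matrix has unit diagonal, and its eigenvalues are $\lambda$ and $1-(\lambda-1)/(n-1)$. It belongs to $\mathcal S(a,b)$ for large $n$. Together with (10) and (∗), this proves (ii) for $\sigma$.

It remains to treat $\sigma_z$. Let $\Sigma$ be its supremum over $\mathcal S(a,b)$. Lemma 2.2 with $S=I$ gives $\Sigma\ge\max_{[a,b]}|1-\lambda w(\lambda)|$. If $w$ is constant, this maximum is at least $(\kappa-1)/(\kappa+1)=\sigma_1\ge\sigma_\nu$.

If $w$ is not constant, take $\lambda\in(a,b)$ with $w(\lambda)\ne w(1)$. Put $v=\mathbf 1/\sqrt n$ and
$$A=\begin{pmatrix}A_\lambda&-\varepsilon v\\-\varepsilon v^T&1\end{pmatrix},\qquad S=\operatorname{diag}(0,\dots,0,1).$$
For large $n$ and small $\varepsilon>0$ we have $A\in\mathcal S(a,b)$. The plane spanned by $(v,0)$ and the last coordinate vector is invariant under $A$ and $S$, and hence under $T_S$. As $\varepsilon\to0$, one eigenvalue of $T_S$ on this plane tends to $1-\omega w(\lambda)$.

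If its eigenvector were annihilated by $S$, then $(v,0)$ would be an eigenvector of $w(A)$. For small $\varepsilon$, the polynomial $w$ takes different values at the two eigenvalues of $A$ on the plane. So $(v,0)$ would be an eigenvector of $A$, which it is not. Lemma 2.2 now gives $\Sigma\ge|1-\omega w(\lambda)|$. The admissible $\lambda$ are dense in $[a,b]$, so (∗) yields $\Sigma\ge\sigma_\nu$. □

The quantity $\mathcal W_\nu=\nu/\ln(1/\sigma_\nu)$ is the asymptotic number of sweeps per unit decrease of the logarithm of the error.

**Corollary 4.3** *As $\kappa\to\infty$, uniformly in $\nu\ge1$,*
$$Q_\nu=\big(1+O(\kappa^{-1/4})\big)\max\Big\{\frac{\kappa}{\nu^2},\sqrt\kappa\Big\},\qquad\mathcal W_\nu=\frac{1+O(\kappa^{-1/4})}2\max\Big\{\frac\kappa\nu,\ \nu\sqrt\kappa\Big\}.$$
*Both $\min_\nu\mathcal W_\nu$ and $\mathcal W_{\nu_*}$ are therefore asymptotic to $\frac12\kappa^{3/4}$.*

*Proof* If $\nu\ge\nu_*$, then $Q_\nu=\sqrt\kappa$, and $\kappa/\nu^2\le(1+O(\kappa^{-1/4}))\sqrt\kappa$ by (1).

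If $\nu<\nu_*$, put $y=\sqrt{\kappa/Q_\nu}\in[1,\kappa^{1/4})$ and $s=\sqrt{1-y^4/\kappa}$. Expanding the three small angles in $\Psi_\nu(Q_\nu)=0$ gives
$$\nu-1+s=y\big(1+O(\kappa^{-1/2})\big).$$
Since $0\le1-s\le y^4/\kappa\le y\kappa^{-1/4}$, we obtain $\nu=y(1+O(\kappa^{-1/4}))$. Together with $Q_\nu\ge\sqrt\kappa$, this proves the first formula. The second follows from $\ln(1/\sigma_\nu)=2Q_\nu^{-1}(1+O(\kappa^{-1}))$. □

The lower bound persists if we allow any positive diagonal $\Omega$ and any symmetric $W$ with the sparsity of $\nu$ Jacobi sweeps, even when both are tailored to $A$. Let $\Pi$ be the cyclic shift matrix of even order $n\ge4$, and put
$$A_n=I-\frac\mu2(\Pi+\Pi^T),\qquad\mu=\frac{\kappa-1}{\kappa+1}.$$
This is a symmetric $M$-matrix with condition number $\kappa$.

**Theorem 4.4** *Fix $\kappa>1$ and $\nu\ge1$. Let $s_n$ be the infimum of $\sigma(A_n,\Omega,W)$ over all positive diagonal $\Omega$ and all symmetric $W$ whose $(i,j)$ entry vanishes whenever $i$ and $j$ are at cyclic distance at least $\nu$. Then $s_n\to\sigma_\nu$ as $n\to\infty$ through even values.*

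*Proof* Put $a=1-\mu$ and $b=1+\mu$. Theorem 4.2(i) gives $s_n\le\sigma_\nu$. Suppose that, for some $\sigma<\sigma_\nu$ and infinitely many $n$, an admissible pair has factor at most $\sigma$. Since $W$ is symmetric, Lemma 2.2 with $S=I$ and $S=0$ yields
$$(1-\sigma)A_n^{-1}\preceq W\preceq(1+\sigma)A_n^{-1},\qquad(1-\sigma)\Omega^{-1}\preceq W\preceq(1+\sigma)\Omega^{-1}.$$

Average these relations over conjugation by the powers of $\Pi$. The matrix $A_n^{-1}$ is unchanged, and $\Omega^{-1}$ becomes $\omega_n^{-1}I$ for some $\omega_n>0$. The matrix $W$ becomes a linear combination of $\Pi^j+\Pi^{-j}$ with $0\le j<\nu$. It therefore equals $\tilde w_n(A_n)$ for a polynomial $\tilde w_n$ of degree at most $\nu-1$. Thus $(\omega_n,\tilde w_n)$ satisfies (12) on the spectrum of $A_n$.

These spectra contain $a$ and $b$ and become dense in $[a,b]$. So $\omega_n$ satisfies (14). Also $|\tilde w_n|\le2/a$ on the spectrum, and interpolation at $\nu$ well-separated eigenvalues shows that the coefficients of $\tilde w_n$ are bounded. A subsequential limit satisfies (12) on $[a,b]$, contrary to (∗). □

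Theorem 4.4 applies, for instance, to MSTMAOR with $\beta=0$, any $\alpha>0$, any $\Omega$ and any $\nu_k\le\nu$, on a nonoverlapping block Jacobi multisplitting.

We finally compare Method 3.2 with the methods of [4, Theorem 4.1(i)], which include the Jacobi and Gauss–Seidel variants.

**Theorem 4.5** *Let $A$ be a symmetric $M$-matrix, let $a<b$ be the extreme eigenvalues of $D^{-1}A$, and put $\kappa=b/a$. Suppose that $\Omega\ge D$ and that all splittings in Method 1.1 are $H$-compatible. Then, for all $\nu_1,\dots,\nu_\ell$,*
$$\sigma(A,\Omega,W)\ge\frac{\kappa-1}{\kappa+3}>\sigma_2 .$$

*Proof* From $M_k-N_k=A=\langle M_k\rangle-|N_k|$ we get $M_k-\langle M_k\rangle=N_k-|N_k|\le0$. On the diagonal, $|M_k|$ exceeds $|N_k|$, so $M_k$ has the sign of $A$ there. Hence $M_k-\langle M_k\rangle\ge0$, and both sides vanish. Thus $N_k\ge0$, and $M_k$ is an $M$-matrix. The same argument shows that $G_k\ge0$ and that $F_k$ is an $M$-matrix.

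By (4), $R=W/2$ is nonnegative, and
$$K:=I-R(\Omega+A)=\sum_kE_k(H_k^{\nu_k}+R_kN_k)\ge0 .$$
Consequently $I-WA=K+R(\Omega-A)\ge0$.

By the Perron–Frobenius theorem [13], there is a nonzero $v\ge0$ with $Av=aDv$, and $b-1\le1-a$. Then
$$(1+a)RDv\le R(\Omega+A)v\le v,$$
and so
$$(I-WA)v=v-2aRDv\ge\frac{1-a}{1+a}\,v .$$
It follows that $\rho(I-WA)\ge(1-a)/(1+a)$. As $a\le2/(\kappa+1)$, Lemma 2.2 gives the first inequality.

For the second, the addition formula for the tangent gives
$$\Psi_2\Big(\frac{\kappa+1}2\Big)=\arctan\frac2{\sqrt{\kappa-1}}-\arctan\sqrt{\frac2{\kappa+1}}>0 .$$
Since $(\kappa+1)/2>\sqrt\kappa$, this implies $Q_2<(\kappa+1)/2$. □

On symmetric $M$-matrices, then, two sweeps of Method 3.2 already give a smaller convergence factor than any number of sweeps under those hypotheses.

We remark that symmetry is essential for the saving in work. Take the $M$-matrix $A=I-\mu\Pi$ with $0<\mu<1$. For any polynomial method, $I-WA=P(\mu\Pi)$, where $\deg P\le\nu$ and $P(1)=1$. The maximum principle, applied to $P(\zeta)/\zeta^\nu$ on $|\zeta|\ge\mu$, gives $\max_{|\zeta|=\mu}|P(\zeta)|\ge\mu^\nu$. By Lemma 2.2, the worst factor over all $n$ is at least $\mu^\nu$. This is already achieved by $\nu$ projected Jacobi steps.

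## 5 Numerical illustrations

The numbers in this section are evaluations of the formulas above, not results of machine experiments.

**Example 5.1** Let $a=1/4$ and $b=169/100$, so that $\kappa=169/25$ and $\nu_*=3$. For $\nu=2$ we find
$$Q_2=\frac{25}9,\qquad\omega=\frac{25}{36},\qquad(\alpha_1,\alpha_2)=\Big(4,\frac9{14}\Big),\qquad w_2(\lambda)=\frac8{17}(5-2\lambda).$$
The function $1-\lambda w_2$ equals $8/17$ at $a$ and $-8/17$ at $5/4$. The function $1-\omega w_2$ equals $-8/17$ at $a$ and $8/17$ at $b$. The optimal factors are $\sigma_1=72/97$, $\sigma_2=8/17$, and $\sigma_\nu=\sigma_*=4/9$ for all $\nu\ge3$.

**Example 5.2** For $\kappa=10^4$ we have $\nu_*=11$. Table 1 lists the optimal values.

**Table 1** Optimal rates for $\kappa=10^4$ (rounded)

| $\nu$ | 1 | 2 | 4 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|
| $Q_\nu$ | 10000 | 2501 | 628.3 | 164.0 | 111.5 | 100 |
| Outer steps $1/\ln(1/\sigma_\nu)$ | 5000 | 1251 | 314 | 82 | 56 | 50 |
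| Sweeps $\mathcal W_\nu$ | 5000 | 2501 | 1257 | 656 | 557 | 550 |

Under the hypotheses of Theorem 4.5, the corresponding number of outer steps is at least 2500, even with exact inner solves.

The best solver for the inner linear system is not the best inner iteration. Take $\omega=\sqrt{ab}$ and use $\nu$ steps of the Chebyshev semi-iteration [13]. Its residual polynomial $h=1-\frac12(\omega+\lambda)w$ satisfies
$$h(a)=\varepsilon_\nu,\qquad h(b)=(-1)^\nu\varepsilon_\nu,\qquad\varepsilon_\nu=1/\cosh\big(2\nu\operatorname{artanh}\kappa^{-1/4}\big).$$
By (10), the worst-case factor is at least $\varepsilon_\nu+(1-\varepsilon_\nu)\sigma_*$, which exceeds $\sigma_*$ for every $\nu$. For odd $\nu$ it is at least $\varepsilon_\nu+(1+\varepsilon_\nu)\sigma_*$, which exceeds one when $\varepsilon_\nu>\kappa^{-1/2}$. For $\kappa=10^4$ this happens for every odd $\nu\le25$. Thus eleven Chebyshev steps can be unstable, while eleven sweeps of Method 3.2 match the worst-case factor of exact solves.

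## 6 Concluding remarks

For symmetric positive definite matrices with known spectral bounds, we have determined the best worst-case convergence factor of modulus-based two-stage methods with $\Omega=\omega D$ and $\nu$ polynomial inner steps. It is attained by relaxed Jacobi sweeps on an overlapping multisplitting. The optimal outer rate grows like $\nu^2$ until $\nu$ is about $\kappa^{1/4}$, and it is constant from $\nu_*$ on.

Our sweep counts assume exact arithmetic and ignore the duplicated work in the overlaps. The exponent $3/4$ belongs to this family of methods and not to the LCP itself, since projected gradient methods with momentum achieve the exponent $1/2$ [12]. The lower bound $\sigma_\nu$ is not proved for unsymmetric inner sweeps such as SOR, for adaptive inner solvers such as conjugate gradients, or for parameters that change between outer steps. We leave open whether these can lower the exponent.
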